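\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\title{\Large\bf Weighted Completion Time with Learning Effects:\\
Structure and a Polynomial-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs on one machine whose operator learns: a job of length $p_j$ takes time $p_jt^{a}$ in position $t$, where $a<0$. It has been known since 2001 that Smith's ratio rule does not minimize total weighted completion time in this model, and the complexity of the problem has remained open. We give an exact algorithm that uses $O(n^5\log n)$ arithmetic operations. It applies to every non-increasing log-convex learning curve, including the power, exponential, DeJong and truncated models. Although no per-job score gives the optimal order, each pair of jobs is ordered by a score evaluated at the location of the shorter job. We use this to show that an optimal schedule can be spliced together from two optimal schedules of the instance without its lightest job. We also show that, as the weight waiting behind a set of jobs grows, its optimal order changes at most $\binom n2$ times, and that this bound is tight. The two facts yield a dynamic program of polynomial size.
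\end{abstract}

\section{Introduction}
Minimizing total weighted completion time on one machine is a basic problem of scheduling theory. When processing times are fixed, it is solved by sorting the jobs by the ratio of weight to length \citep{smith}.

\citet{biskup99} introduced what is now the standard model of a machine that speeds up with experience: job $j$ takes time $p_jt^a$ when it is processed $t$-th. The model has a large literature, surveyed by \citet{biskup08} and \citet{strusevich}. Shortest-first order remains optimal for total unweighted completion time \citep{biskup99} and for makespan \citep{mosheiov}. For the weighted problem, written $1\,|\,p_{jt}=p_jt^a\,|\sum w_jC_j$, \citet{mosheiov} showed that Smith's rule fails. Sorting rules are known for special cases, such as equal lengths, weights proportional to lengths, and instances in which shorter jobs are heavier \citep{bachman,zhao}. To our knowledge, the general problem has had neither a polynomial nor a pseudo-polynomial algorithm, nor a hardness proof. The available exact methods, such as branch and bound or dynamic programming over subsets \citep{heldkarp}, have only exponential bounds.

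We show that the problem is solvable in polynomial time. Our starting point is the analysis of noisy cascading bandits by \citet{kk}. The reward of a list in their model is $\sum_m(1-m\tau)r_{\pi(m)}\prod_{j<m}g_{\pi(j)}$. Each term multiplies a position factor, a parameter of the item, and a state left by its predecessors. They use an exact adjacent-swap identity to show that the preferred order of two items can depend on where the pair stands, so that no per-item score exists. When $\tau=0$ they optimize by a two-branch dynamic program over sorted items, and when $\tau>0$ they use a dynamic program over subsets. Our objective has the same three-factor form, with the unfinished weight in place of the survival probability. We take the corresponding swap identity as the definition of a score with one extra argument, and show that it supports a two-branch dynamic program even though the position factor is present.

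Several other ideas have precedents. Decomposing a schedule around an extreme job is due to \citet{lawler}, for total tardiness. The passage from adjacent to non-adjacent precedence has been studied for nonlinear delay costs by \citet{bansal}. Storing a parametric value function as a list of linear pieces is standard, and in general the number of pieces can be superpolynomial \citep{carstensen}. We bound it by a monotonicity theorem in the spirit of \citet{topkis}, which we prove directly.

\subsection{Our Contributions}
\paragraph{Structure of optimal schedules}
Every pair of jobs in an optimal schedule obeys an explicit ordering rule (Theorem~\ref{thm:rule}). The lightest job stands at a point where two optimal schedules of the other jobs have processed the same set (Theorem~\ref{thm:splice}).

\paragraph{Algorithm design}
\textsc{DP-Splice} (Algorithm~\ref{alg}) adds the jobs from heaviest to lightest. It keeps the weight that waits behind them as a continuous parameter.

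\paragraph{Theoretical guarantees}
Each value function of the dynamic program has at most $\binom n2+1$ pieces (Theorem~\ref{thm:pieces}), which is tight (Theorem~\ref{thm:tight}). Hence \textsc{DP-Splice} is exact and uses $O(n^5\log n)$ operations for every curve in Table~\ref{tab} (Theorem~\ref{thm:main}).

\section{Problem Formulation}
There are $n$ jobs, with lengths $p_j\ge0$ and weights $w_j\ge0$, and there are multipliers $\alpha_1\ge\dots\ge\alpha_n>0$. Under an order $\pi$, the job in position $t$ completes at time $C_{\pi(t)}=\sum_{k\le t}\alpha_kp_{\pi(k)}$. We minimize
\begin{equation}\label{eq:obj}
\sum_jw_jC_j=\sum_{t=1}^n\alpha_t\,p_{\pi(t)}\sum_{k\ge t}w_{\pi(k)}.
\end{equation}
We assume that the curve $\alpha$ is \textbf{log-convex}, meaning that the relative gain
\[
\theta_t\triangleq\alpha_t/\alpha_{t+1}-1
\]
is non-increasing in $t$. Sums and maxima of log-convex sequences are log-convex, so this covers Table~\ref{tab}.

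\begin{table}[H]
\centering
\caption{Learning curves covered by Theorem~\ref{thm:main} ($a\le0$ and $0<\beta\le1$).}\label{tab}
\begin{tabular}{|l|c|l|}\hline
\textbf{Model}&$\alpha_t$&\textbf{Studied in}\\\hline
Power&$t^a$&\citet{biskup99}\\
Exponential&$\beta^{t-1}$&\citet{gordon}\\
DeJong&$\beta+(1-\beta)t^a$&\citet{okolowski}\\
Truncated&$\max\{t^a,\beta\}$&\citet{wu}\\\hline
\end{tabular}
\end{table}

\paragraph{Standing assumptions}
Except in Theorem~\ref{thm:main}, lengths and weights are positive, weights are distinct, and $\theta_t>0$. A perturbation removes these assumptions in Appendix~\ref{app:alg}. We extend $\alpha$ geometrically at both ends to all integers $t$, which keeps $\theta$ positive and non-increasing. The proofs also use identical copies of a job $z$, and $z^d$ denotes $d$ such copies. We write $+$ and $-$ for adding and removing jobs, and $w(X)$ for the total weight of $X$. The set $\pi[t]$ of the first $t$ jobs is a \emph{prefix} of $\pi$.

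\begin{defn}[Environment]
An environment is a pair $e=(\alpha,U)$, consisting of a curve as above and a pending weight $U$. It is admissible for a job set $S$ if $U\ge w(S)$. The cost of an order $\pi$ of $S$, and the optimal cost, are
\[
\Phi_e(\pi)\triangleq\sum_{t=1}^{|S|}\alpha_t\,p_{\pi(t)}\bigl(U-w(\pi[t-1])\bigr),
\qquad F_e(S)\triangleq\min_\pi\Phi_e(\pi).
\]
\end{defn}
Whenever we speak of optimal orders, the environment is understood to be admissible. If $U=w(S)+x$, then $\Phi_e=\sum_jw_jC_j+xC_{\max}$, where $C_{\max}$ is the makespan. Thus \eqref{eq:obj} is the case $x=0$.

Processing a set $X$ leaves the environment $e+X\triangleq((\alpha_{t+|X|})_t,\,U-w(X))$. We write $e-X$ for the inverse operation. If $\pi_1$ orders $X$, then
\[
\Phi_e(\pi_1\pi_2)=\Phi_e(\pi_1)+\Phi_{e+X}(\pi_2).
\]
Hence every contiguous block of an optimal order is optimal in its own environment, and may be replaced by any other optimal order of the same jobs. We use this throughout.

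\section{Optimal Schedules}
Define the \textbf{context} of an environment, and the \textbf{score} of a job at context $c$, by
\[
c(e)\triangleq\theta_1U,\qquad s_j(c)\triangleq\frac{w_j+c}{p_j}.
\]
Expanding the cost of two jobs gives the swap identity
\begin{equation}\label{eq:swap}
\Phi_e(uv)-\Phi_e(vu)=\alpha_2\,\Delta_{c(e)}(u,v),
\end{equation}
where
\[
\Delta_c(u,v)\triangleq p_u(w_v+c)-p_v(w_u+c)=p_up_v\bigl(s_v(c)-s_u(c)\bigr).
\]
This is the analogue of the adjacent-swap lemma of \citet{kk}. At $c=0$ the score is Smith's ratio. Scores increase with $c$, and shorter jobs gain faster. Log-convexity makes contexts decrease along a schedule:
\begin{equation}\label{eq:context}
c(e+X)>c(e+X')\ge0\qquad\text{if }X\subsetneq X'\text{ and }w(X')\le U.
\end{equation}
For the job $j=\pi(t)$, let $c_j\triangleq c(e+\pi[t-1])$ be its context in $\pi$.

\begin{theorem}[Ordering Rule]\label{thm:rule}
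Let $u$ precede $v$, not necessarily immediately, in an optimal order. Identical jobs are allowed.
\begin{enumerate}
\item[(i)] If $p_u\le p_v$, then $s_u(c_u)\ge s_v(c_u)$.
\item[(ii)] If $p_u>p_v$, then $s_u(c_v)>s_v(c_v)$.
\item[(iii)] If $w_u<w_v$, then $p_u<p_v$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:rule}.

\subsection{Removing the Lightest Job}
Let $z$ be lighter than every job of $S$. If $z$ is placed last, then $S$ is scheduled in the environment $e$. If it is placed first, then $S$ is scheduled in $e+z$. These two subproblems suffice to find the best order of $S+z$.

\begin{theorem}[Splicing]\label{thm:splice}
Let $\pi^+$ and $\pi^-$ be any optimal orders of $S$ in $e$ and in $e+z$, respectively. There is $t\in\{0,\dots,|S|\}$ with $\pi^+[t]=\pi^-[t]$ such that
\begin{equation}\label{eq:splice}
\bigl(\pi^+(1),\dots,\pi^+(t),\ z,\ \pi^-(t+1),\dots,\pi^-(|S|)\bigr)
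\end{equation}
is an optimal order of $S+z$ in $e$.
\end{theorem}

Applied naively, this recursion reaches exponentially many values of the pending weight. The next theorem shows that few orders serve all of them.

\begin{theorem}[Number of Pieces]\label{thm:pieces}
For a set $S$ of $k$ jobs, the concave piecewise linear function $x\mapsto F_{(\alpha,\,w(S)+x)}(S)$ has at most $\binom k2+1$ pieces on $[0,\infty)$.
\end{theorem}

\begin{proof}[Proof sketch for Theorems~\ref{thm:splice} and~\ref{thm:pieces}]
Appendices~\ref{app:sep} and~\ref{app:ind} prove both in one induction. By Theorem~\ref{thm:rule}, at a suitable context the score of $z$ separates its predecessors from its successors. Suppose an optimal order without $z$ mixed these two groups. Replacing the misplaced jobs by copies of $z$ shows that some copies would then gain by entering one of the groups (Lemma~\ref{lem:sep}). The induction rules this out, which gives splicing.

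When $z$ is indifferent between the front and the back of a block, the front placement has lighter prefixes, even after the block is reordered optimally. This implies that a larger pending weight moves $z$ forward and makes every prefix weakly lighter. Each change of optimal order therefore reduces the number of pairs in which the heavier job comes first.
\end{proof}

\section{Algorithm \& Running Time}
Number the jobs so that $w_1>\dots>w_n$, and put $S_k=\{1,\dots,k\}$. For $0\le r\le n-k$ and $x\ge0$, let
\[
e_{k,r}(x)\triangleq\bigl((\alpha_{t+r})_t,\ w(S_k)+x\bigr).
\]
This describes $S_k$ with $r$ jobs in front of it and weight $x$ behind it. The two branches of Theorem~\ref{thm:splice} are
\begin{equation}\label{eq:branches}
e_{k,r}(x)=e_{k-1,r}(x+w_k),\qquad e_{k,r}(x)+\{k\}=e_{k-1,r+1}(x).
\end{equation}
The table entry $\mathcal T(k,r)$ is a list of intervals covering $[0,\infty)$, each with an order of $S_k$ that is optimal in $e_{k,r}(x)$ throughout the interval.

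\begin{algorithm}[H]
\caption{\textsc{DP-Splice}}\label{alg}
\begin{algorithmic}[1]
\Require jobs $(p_j,w_j)$ with $w_1>\dots>w_n$; multipliers $\alpha_1,\dots,\alpha_n$
\State For $r=0,\dots,n$, let $\mathcal T(0,r)$ hold the empty order on $[0,\infty)$
\For{$k=1$ to $n$ and $r=0$ to $n-k$}
  \State Divide $[0,\infty)$ at the breakpoints of $\mathcal T(k-1,r+1)$ and at those of $\mathcal T(k-1,r)$ minus $w_k$
  \For{each resulting interval, with $x$ in its interior}
    \State $\pi^+\leftarrow$ the order of $\mathcal T(k-1,r)$ at $x+w_k$
    \State $\pi^-\leftarrow$ the order of $\mathcal T(k-1,r+1)$ at $x$
    \State For every $t$ with $\pi^+[t]=\pi^-[t]$, record \eqref{eq:splice} with $z=k$ as a candidate
  \EndFor
  \State $\mathcal T(k,r)\leftarrow$ the lower envelope on $[0,\infty)$ of the candidates' costs, which are affine in $x$
\EndFor
\State \Return $\mathcal T(n,0)$ \Comment{its order at $x=0$ minimizes \eqref{eq:obj}}
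\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-Time Solvability]\label{thm:main}
Let $p_j,w_j\ge0$, and let $\alpha_1,\dots,\alpha_n$ be positive, non-increasing and log-convex. An order minimizing $\sum_jw_jC_j$ can be found with $O(n^5\log n)$ arithmetic operations and comparisons on these numbers. For rational data the running time is polynomial in the input length. In particular, $1\,|\,p_{jt}=p_jt^a\,|\sum w_jC_j$ is solvable with $O(n^5\log n)$ operations for every $a\le0$.
\end{theorem}
\begin{proof}[Proof sketch]
Theorem~\ref{thm:splice} gives correctness. By Theorem~\ref{thm:pieces}, each of the $O(n^2)$ entries is the envelope of $O(n^3)$ lines. Appendix~\ref{app:alg} gives the details.
\end{proof}

\begin{remark}[Irrational Multipliers]
As is customary for this model, we treat the numbers $t^a$ as given reals. When they are irrational, even comparing two given schedules requires comparing sums of such powers. On a Turing machine, for fixed rational $a$, one can round the ratios $\alpha_t/\alpha_{t+1}$ upward within a factor $1+\delta$ and take running minima. This gives a rational log-convex curve, and hence a schedule within a factor $(1+\delta)^n$ of optimal, in time polynomial in the input length and $\log(1/\delta)$.
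\end{remark}

\section{Lower Bound}
\begin{theorem}[Tightness of the Number of Pieces]\label{thm:tight}
For every $k$, some instance with an exponential curve attains the bound of Theorem~\ref{thm:pieces}.
\end{theorem}
\begin{proof}
Take jobs with $p_j$ and $w_j/p_j$ both strictly increasing in $j$. Any two scores then cross at a positive context. Perturb the weights so that the $\binom k2$ crossings are distinct. They divide $(0,\infty)$ into $\binom k2+1$ open intervals with different score orders. Pick a point $c$ in each interval, and set $\alpha_t=(1+\theta)^{-t}$ and $x=c/\theta$. All contexts then lie in $[c,\,c+\theta w(S)]$, which is inside the same interval when $\theta$ is small. By \eqref{eq:swap}, the only optimal order is by decreasing $s_j(c)$.
\end{proof}

\section{Numerical Example}
Take $a=-1$, scaled to $\alpha=(12,6,4,3)$, and four jobs
\[
(p_j,w_j)=(20,20),\ (16,10),\ (13,4),\ (12,1).
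\]
Smith's order $(1,2,3,4)$ costs $10136$, and shortest-first order costs $10812$. In the last step of \textsc{DP-Splice}, at $x=0$, we have $\pi^+=(3,1,2)$ and $\pi^-=(1,2,3)$. Their only common prefixes are the empty and the full set. The candidates are $(4,1,2,3)$, of cost $10172$, and the optimum $(3,1,2,4)$, of cost $9920$. If $p_4$ alone is changed to $1$, the optimum becomes $(4,1,2,3)$. Jobs $1$ and $3$ reverse their order, so no context-free score exists.

\section{Conclusion}
Total weighted completion time can be minimized in polynomial time under the standard position-based learning curves. The swap identity that rules out a fixed score still determines enough of an optimal schedule for a dynamic program. Our proof needs contexts to decrease along the schedule. It does not cover aging ($a>0$) or curves that are not log-convex, such as a linear one. We have also not tried to minimize the exponent of the running time.

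\begin{thebibliography}{99}
\bibitem[Bachman and Janiak(2004)]{bachman}
A.~Bachman and A.~Janiak. Scheduling jobs with position-dependent processing times. \emph{Journal of the Operational Research Society}, 55:257--264, 2004.
\bibitem[Bansal et~al.(2017)]{bansal}
N.~Bansal, C.~D\"urr, N.~K. Thang, and \'O.~C. V\'asquez. The local--global conjecture for scheduling with non-linear cost. \emph{Journal of Scheduling}, 20:239--254, 2017.
\bibitem[Biskup(1999)]{biskup99}
D.~Biskup. Single-machine scheduling with learning considerations. \emph{European Journal of Operational Research}, 115:173--178, 1999.
\bibitem[Biskup(2008)]{biskup08}
D.~Biskup. A state-of-the-art review on scheduling with learning effects. \emph{European Journal of Operational Research}, 188:315--329, 2008.
\bibitem[Bj\"orner and Brenti(2005)]{bb}
A.~Bj\"orner and F.~Brenti. \emph{Combinatorics of Coxeter Groups}. Springer, 2005.
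\bibitem[Carstensen(1983)]{carstensen}
P.~J. Carstensen. Complexity of some parametric integer and network programming problems. \emph{Mathematical Programming}, 26:64--75, 1983.
\bibitem[Gordon et~al.(2008)]{gordon}
V.~S. Gordon, C.~N. Potts, V.~A. Strusevich, and J.~D. Whitehead. Single machine scheduling models with deterioration and learning: handling precedence constraints via priority generation. \emph{Journal of Scheduling}, 11:357--370, 2008.
\bibitem[Held and Karp(1962)]{heldkarp}
M.~Held and R.~M. Karp. A dynamic programming approach to sequencing problems. \emph{Journal of SIAM}, 10:196--210, 1962.
\bibitem[Kaluguri and Karamchandani(2026)]{kk}
Y.~Kaluguri and N.~Karamchandani. Cascading bandits with noisy observations: algorithms and regret bounds. arXiv preprint, October 2026.
\bibitem[Lawler(1977)]{lawler}
E.~L. Lawler. A ``pseudopolynomial'' algorithm for sequencing jobs to minimize total tardiness. \emph{Annals of Discrete Mathematics}, 1:331--342, 1977.
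\bibitem[Mosheiov(2001)]{mosheiov}
G.~Mosheiov. Scheduling problems with a learning effect. \emph{European Journal of Operational Research}, 132:687--693, 2001.
\bibitem[Oko{\l}owski and Gawiejnowicz(2010)]{okolowski}
D.~Oko{\l}owski and S.~Gawiejnowicz. Exact and heuristic algorithms for parallel-machine scheduling with DeJong's learning effect. \emph{Computers \& Industrial Engineering}, 59:272--279, 2010.
\bibitem[Smith(1956)]{smith}
W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3:59--66, 1956.
\bibitem[Strusevich and Rustogi(2017)]{strusevich}
V.~A. Strusevich and K.~Rustogi. \emph{Scheduling with Time-Changing Effects and Rate-Modifying Activities}. Springer, 2017.
\bibitem[Topkis(1978)]{topkis}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.
\bibitem[Wu et~al.(2013)]{wu}
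C.-C. Wu, Y.~Yin, and S.-R. Cheng. Single-machine and two-machine flowshop scheduling problems with truncated position-based learning functions. \emph{Journal of the Operational Research Society}, 64:147--156, 2013.
\bibitem[Zhao et~al.(2004)]{zhao}
C.-L. Zhao, Q.-L. Zhang, and H.-Y. Tang. Machine scheduling problems with a learning effect. \emph{Dynamics of Continuous, Discrete and Impulsive Systems, Series A}, 11:741--750, 2004.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:rule}}\label{app:rule}
Let $uBv$ be the block from $u$ to $v$, with $B=(b_1,\dots,b_m)$, and let $e=(\alpha,U)$ be its environment. Put $\gamma_k=c(e+\{b_1,\dots,b_{k-1}\})$ for $1\le k\le m+1$. By \eqref{eq:context},
\[
c_u\ge\gamma_k>c_v\quad(k\le m+1),\qquad \gamma_k>c_{b_k}>c_v\quad(k\le m).
\]
For $j\in\{u,v\}$, moving $j$ across $B$ by adjacent swaps gives
\[
g_j\triangleq\Phi_e(jB)-\Phi_e(Bj)=\sum_{k=1}^m\alpha_{k+1}\Delta_{\gamma_k}(j,b_k)
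=p_j\sum_{k=1}^m\alpha_{k+1}p_{b_k}\bigl(s_{b_k}(\gamma_k)-s_j(\gamma_k)\bigr).
\]
The block $uBv$ costs no more than $Buv$ or $vBu$. Therefore
\begin{equation}\label{eq:two}
g_u\le0,\qquad g_u-g_v+\alpha_{m+2}\,\Delta_{\gamma_{m+1}}(u,v)\le0.
\end{equation}

\paragraph{Part (i)}
Suppose $s_v(c_u)>s_u(c_u)$. The difference $s_v-s_u$ is non-increasing in $c$, so it is positive at every $\gamma_k$. Hence $\Delta_{\gamma_{m+1}}(u,v)>0$ and $g_v/p_v\le g_u/p_u\le0$. Since $p_v\ge p_u$, this gives $g_v\le g_u$, contradicting \eqref{eq:two}.

\paragraph{Part (ii)}
We use induction on $m$. Let $\rho=s_v(c_v)$. Every $b_k$ satisfies $s_{b_k}(\gamma_k)\ge\rho$. Indeed, if $p_{b_k}>p_v$, then $s_{b_k}(c_v)>\rho$ by induction. Otherwise (i) gives $s_{b_k}(c_{b_k})\ge s_v(c_{b_k})\ge\rho$.

Suppose $s_u(c_v)\le\rho$, that is, $w_u-w_v\le\rho(p_u-p_v)$. Then
\[
g_u-g_v=\sum_{k=1}^m\alpha_{k+1}\bigl[(p_u-p_v)(w_{b_k}+\gamma_k)-p_{b_k}(w_u-w_v)\bigr]\ge0.
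\]
The difference $s_v-s_u$ is strictly increasing and is nonnegative at $c_v$, so $\Delta_{\gamma_{m+1}}(u,v)>0$. This again contradicts \eqref{eq:two}.

\paragraph{Part (iii)}
If $w_u<w_v$ and $p_u\ge p_v$, then $s_u<s_v$ at every $c\ge0$. This contradicts (i) or (ii). \qed

\medskip
From now on $z$ is strictly lighter than every job of $S$. In an order of $S+z^q$, the \textbf{cut} of a copy of $z$ is the set of jobs of $S$ that precede it.

\begin{lemma}[Cuts Are Threshold Sets]\label{lem:cut}
Let $P$ be the cut of a copy of $z$ in an optimal order of $S+z^q$. There is $c>0$ such that
\[
s_l(c)>s_z(c)\quad(l\in P),\qquad s_u(c)<s_z(c)\quad(u\in S-P).
\]
For fixed $S$ and $z$, all such cuts, over all environments, form a chain under inclusion.
\end{lemma}
\begin{proof}
Start with the context of the copy. A job of $P$ that is longer than $z$ has a strictly larger score by (ii). A job that is not longer has a strictly larger score at every context, because it is heavier. Jobs of $S-P$ are strictly longer than $z$ by (iii), and their scores are at most that of $z$ by (i). A small increase in $c$ makes these last inequalities strict. Finally, the set $\{j\in S:s_j(c)>s_z(c)\}$ can only shrink as $c$ grows.
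\end{proof}

\section{A Separation Lemma}\label{app:sep}
\begin{lemma}[Separation]\label{lem:sep}
Let $L$ and $N$ be disjoint sets of jobs, all heavier than $z$, and let $e$ be admissible for $L+N$. Suppose that for some $c>0$ we have $s_l(c)>s_z(c)$ for $l\in L$ and $s_u(c)<s_z(c)$ for $u\in N$. Suppose also that
\begin{enumerate}
\item[(a)] for each $d\le|N|$, some optimal order of $L+z^d$ in $e$ ends with $z^d$;
\item[(b)] for each $d\le|L|$, some optimal order of $N+z^d$ in $e+L-z^d$ begins with $z^d$.
\end{enumerate}
Then $L$ is a prefix of every optimal order of $L+N$ in $e$.
\end{lemma}

\begin{proof}
Put $\rho=s_z(c)$, $\delta_j=p_j-p_z$ and $\nu_j=w_j-w_z>0$. The score condition says
\begin{equation}\label{eq:sides}
\nu_l>\rho\,\delta_l\quad(l\in L),\qquad \nu_u<\rho\,\delta_u\quad(u\in N).
\end{equation}
In particular $\delta_u>0$ for $u\in N$.

Let $\pi$ be an optimal order of $L+N$. By \eqref{eq:context} we can write $\pi=XY$, where $X$ consists of the jobs whose context exceeds $c$. Let $X_L,X_N,Y_L,Y_N$ be the subsequences of $X$ and $Y$ that lie in $L$ and in $N$. Put $d=|X_N|$, $h=|Y_L|$ and $e^*=e+L-z^h$. Form $\widetilde X$ from $X$ by replacing each job of $X_N$ by $z$. Form $\widetilde Y$ from $Y$ by replacing each job of $Y_L$ by $z$. Define
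\begin{equation}\label{eq:psi}
\Psi(X,Y)\triangleq\Phi_e(XY)-\Phi_e(\widetilde X\,Y_L)-\Phi_{e^*}(X_N\widetilde Y)+\Phi_{e^*}(z^{d+h}).
\end{equation}
The second sequence orders $L+z^d$, and the third orders $N+z^h$. By (a) and (b),
\[
\Phi_e(\widetilde X\,Y_L)\ge F_e(L)+\Phi_{e+L}(z^d),\qquad
\Phi_{e^*}(X_N\widetilde Y)\ge\Phi_{e^*}(z^h)+F_{e+L}(N).
\]
The two costs of copies add up to $\Phi_{e^*}(z^{d+h})$. Since $\pi$ is optimal,
\begin{equation}\label{eq:psineg}
\Psi(X,Y)\le\Phi_e(\pi)-F_e(L)-F_{e+L}(N)\le0.
\end{equation}
We now turn $X$ into $X_LX_N$ and $Y$ into $Y_LY_N$ by adjacent swaps $ul\to lu$, with $u\in N$ and $l\in L$. We show that each swap strictly decreases $\Psi$. Positions and multipliers are those of $e$. In these terms, the sequences evaluated in $e^*$ start at position $|X_L|+1$.

\paragraph{Swaps inside $X$}
Let the pair occupy positions $t,t+1$. Only the first two terms of \eqref{eq:psi} change. Let $\gamma$ and $\tilde\gamma$ be the contexts at position $t$ in those two sequences. Copies are lighter than the jobs they replace, so $\tilde\gamma\ge\gamma$. By \eqref{eq:swap}, $\Psi$ decreases by $\alpha_{t+1}$ times
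\begin{equation}\label{eq:left}
\Delta_\gamma(u,l)-\Delta_{\tilde\gamma}(z,l)
=\delta_u(w_l+\gamma)-p_l\nu_u+\delta_l(\tilde\gamma-\gamma).
\end{equation}
Every job now in front of $l$ was also in front of it in $\pi$. Thus $\gamma\ge c_l>c$, where $c_l$ is the context of $l$ in $\pi$, and so $w_l+\gamma>\rho p_l$.

Next, $p_l\ge p_u$. Otherwise $s_l-s_u$ would be increasing and positive at $c$, hence positive at $c_l$, contrary to Theorem~\ref{thm:rule}(ii) for $\pi$. So $\delta_l>0$, and \eqref{eq:left} exceeds $p_l(\rho\delta_u-\nu_u)$, which is positive by \eqref{eq:sides}.

\paragraph{Swaps inside $Y$}
Now only the first and third terms change, and the pair has the same positions $t,t+1$ in both. Let $\gamma$ and $\tilde\gamma$ be the two contexts at position $t$. The pending weight in the first sequence exceeds that in the third by the sum of $\nu_j$ over the jobs of $Y_L$ in positions $t$ and later. Hence $\tilde\gamma\le\gamma$. Also $0\le\gamma\le c(e+X)\le c$. The decrease in $\Psi$ is $\alpha_{t+1}$ times
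\[
\Delta_\gamma(u,l)-\Delta_{\tilde\gamma}(u,z)
=p_u\nu_l-\delta_l(w_u+\gamma)+\delta_u(\gamma-\tilde\gamma).
\]
This is positive if $\delta_l\le0$. If $\delta_l>0$, then $w_u+\gamma<\rho p_u$ shows that it exceeds $p_u(\nu_l-\rho\delta_l)>0$.

\paragraph{The final arrangement}
The four sequences in \eqref{eq:psi} are now
\[
X_LX_NY_LY_N,\qquad X_Lz^dY_L,\qquad X_Nz^hY_N,\qquad z^{d+h}.
\]
The costs of $X_L$ cancel, and so do those of $Y_N$. Let $t(j)$ be the position of $j$ in the first sequence, and write $\nu(\cdot)$ for sums of the $\nu_j$.

At position $t(u)$, for $u\in X_N$, the pending weight of the first sequence exceeds that of the third by $\nu(Y_L)$. The second exceeds the fourth by the same amount. This position contributes $\alpha_{t(u)}\delta_u\nu(Y_L)$.

At position $t(l)$, for $l\in Y_L$, the pending weight of the first sequence is below that of the second by $\nu(X_N)$. The third is below the fourth by the same amount. This position contributes $-\alpha_{t(l)}\delta_l\nu(X_N)$. Altogether,
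\[
\Psi(X_LX_N,\,Y_LY_N)=\sum_{u\in X_N}\sum_{l\in Y_L}
\bigl(\alpha_{t(u)}\delta_u\nu_l-\alpha_{t(l)}\delta_l\nu_u\bigr).
\]
Every summand is positive. This is clear if $\delta_l\le0$. Otherwise $\delta_u\nu_l>\rho\delta_u\delta_l>\nu_u\delta_l$ by \eqref{eq:sides}, and $\alpha_{t(u)}>\alpha_{t(l)}$.

If a job of $N$ preceded a job of $L$ in $\pi$, then either some swap was made or the double sum is nonempty. In both cases $\Psi(X,Y)>0$, contradicting \eqref{eq:psineg}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:splice} and~\ref{thm:pieces}}\label{app:ind}
We need three definitions.
\begin{itemize}
\item For job sets of equal size, $X\preceq X'$ means that for every $\omega$, the set $X$ has at most as many jobs of weight at least $\omega$ as $X'$. Equivalently, some bijection from $X$ to $X'$ never decreases weight. This relation is transitive, and adding or removing a common job preserves it.
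\item An environment $e'=(\alpha',U')$ is \emph{below} $e=(\alpha,U)$ if $U'<U$ and $\theta'_t\le\theta_t$ for all $t$. By log-convexity, $e+X$ is below $e$ for nonempty $X$.
\item An \emph{optimal cut} for $S+z$ in $e$ is the cut of $z$ in some optimal order of $S+z$ in $e$.
\end{itemize}

\begin{proposition}\label{prop}
Let $S$ consist of $m$ jobs with distinct weights, and let $z$ be lighter than all of them. Write $e_i=e+z^i$ for $i\ge0$ and $e_{-i}=e-z^i$. In (P3) and (P5), $P_1\subseteq\dots\subseteq P_q$ are the cuts of the copies in any optimal order of $S+z^q$ in $e$.
\begin{enumerate}
\item[(P1)] If $\pi$ and $\pi'$ are optimal for $S$ in $(\alpha,U)$ and $(\alpha,U')$, with $U>U'$, then $\pi[t]\preceq\pi'[t]$ for $0\le t\le m$.
\item[(P2)] If $\pi$ and $\pi'$ are optimal for $S$ in $e$ and $e+z$, then $z+\pi'[t-1]\preceq\pi[t]$ for $1\le t\le m$.
\item[(P3)] $P_i$ is a prefix of every optimal order of $S$ in $e_{i-1}$, and of every optimal order of $S$ in $e_i$.
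\item[(P4)] If $e'$ is below $e$, and $P$ and $P'$ are optimal cuts for $S+z$ in $e$ and $e'$, then $P\subseteq P'$.
\item[(P5)] $P_i$ is an optimal cut for $S+z$ in $e_{i-1}$.
\end{enumerate}
\end{proposition}

We use induction on $m$, for all jobs, environments and $q$ at once. The case $m=0$ is trivial. For $m\ge1$ we prove the five statements in the order listed.

We first record a consequence of (P3) with $q=1$. Suppose $\pi_1z\pi_2$ is optimal for $S+z$ in $e$. Its cut is a prefix of any optimal order of $S$ in $e$ or in $e+z$, and optimal blocks can be substituted. Therefore
\begin{equation}\label{eq:extend}
\begin{gathered}
\text{some optimal order of $S$ in $e$ begins with $\pi_1$, and}\\
\text{some optimal order of $S$ in $e+z$ ends with $\pi_2$.}
\end{gathered}
\end{equation}

\subsection{Proof of (P1) and (P2)}
Let $y$ be the lightest job of $S$, and put $S'=S-y$. The proposition holds for $S'$. Apply \eqref{eq:extend} to $S'$ and $y$. For a prefix $X$ of an optimal order of $S$ in any environment $e$, it gives two cases:
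\begin{itemize}
\item if $y\notin X$, then $X$ is a prefix of an optimal order of $S'$ in $e$;
\item if $y\in X$, then $X-y$ is a prefix of an optimal order of $S'$ in $e+y$.
\end{itemize}

For (P1), let $e=(\alpha,U)$, $e'=(\alpha,U')$, $X=\pi[t]$ and $X'=\pi'[t]$. By (P4) for $S'+y$, if $y\in X'$ then $y\in X$. If $y$ is in neither set, apply (P1) to $S'$ in $e$ and $e'$. If it is in both, apply (P1) to $S'$ in $e+y$ and $e'+y$. If it is only in $X$, then $t\le m-1$. Take an optimal order $\sigma$ of $S'$ in $e$. Statement (P2) for $S'$ and $y$ gives $X\preceq\sigma[t]$, and (P1)  for $S'$ gives $\sigma[t]\preceq X'$.

For (P2), let $X=\pi[t]$ and $X'=\pi'[t-1]$. Since $e+z$ is below $e$, again $y\in X'$ implies $y\in X$. If $y$ is in neither set, apply (P2) to $S'$ and $z$ in $e$. If it is in both, apply (P2) to $S'$ and $z$ in $e+y$. If it is only in $X$, then $X'$ and $X-y$ are prefixes of size $t-1$ of optimal orders of $S'$ in $e+z$ and $e+y$. These environments have the same curve, and the first has the larger pending weight. So (P1) gives $X'\preceq X-y$. As $w_z<w_y$, we obtain $z+X'\preceq X$.

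\subsection{Proof of (P3)}
Put $L=P_i$ and $N=S-L$. There is nothing to prove if either is empty, so the proposition may be applied to both.

The initial block ending with the $i$-th copy is optimal for $L+z^i$ in $e$. The final block starting with that copy is optimal for $N+z^{q-i+1}$ in $e_{i-1}+L$. By (P5),
\begin{align}
&L\text{ is an optimal cut for }L+z\text{ in }e_{i-1},\label{eq:last}\\
&\emptyset\text{ is an optimal cut for }N+z\text{ in }e_{i-1}+L.\label{eq:first}
\end{align}
Fix $j\in\{i-1,i\}$. We check the hypotheses of Lemma~\ref{lem:sep} in $e_j$, which is admissible for $S$. Lemma~\ref{lem:cut} supplies the score condition.

For (a), let $d\le|N|$. The environment $e_j$ is admissible for $L+z^d$, because $dw_z\le w(N)$. Take an optimal order. By (P5), the cut of its $k$-th copy is optimal for $L+z$ in $e_{j+k-1}$. If $j+k-1>i-1$, then (P4) and \eqref{eq:last} force this cut to be $L$. So all copies are at the end, except possibly the first one when $j=i-1$. In that case \eqref{eq:last} lets us reorder the initial block $L+z$ optimally with $z$ last.

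For (b), take an optimal order of $N+z^d$ in $e_{j-d}+L$. By (P5), the cut of its $k$-th copy is optimal for $N+z$ in $e_{j-d+k-1}+L$. If $j-d+k-1<i-1$, then (P4) and \eqref{eq:first} force this cut to be empty. So all copies are at the front, except possibly the last one when $j=i$. In that case \eqref{eq:first} lets us reorder the final block $N+z$ optimally with $z$ first.

Lemma~\ref{lem:sep} now gives (P3).

\subsection{Proof of (P4)}
Join $e=(\alpha,U)$ to $e'=(\alpha',U')$ by the path
\[
e(f)=\Bigl(\bigl(\alpha_t^{1-f}(\alpha'_t)^f\bigr)_t,\ (1-f)U+fU'\Bigr),\qquad0\le f\le1.
\]
Each $e(f)$ has a strictly decreasing log-convex curve and is admissible for $S+z$. We determine what happens at a point $f_0$ where two different cuts are optimal. By Lemma~\ref{lem:cut} they are nested, say $P\subsetneq P'$. Put $M=P'-P$.

\paragraph{The tie is confined to one block}
By (P3), both cuts are prefixes of every optimal order of $S$ in $e(f_0)$ and in $e(f_0)+z$. By \eqref{eq:extend}, optimal orders with cuts $P$ and $P'$ therefore have the forms
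\[
\pi_1\,(z\mu)\,\pi_2\qquad\text{and}\qquad\pi_1'\,(\mu'z)\,\pi_2',
\]
where $\pi_1,\pi_1'$ order $P$ and $\mu,\mu'$ order $M$. The blocks $\sigma=z\mu$ and $\sigma'=\mu'z$ are both optimal for $M+z$ in $e(f_0)+P$. We claim that for any two such blocks,
\begin{equation}\label{eq:derivative}
\frac{d}{df}\Bigl[\Phi_{e(f)+P}(\sigma)-\Phi_{e(f)+P}(\sigma')\Bigr]_{f=f_0}>0.
\end{equation}

\paragraph{Comparing the two blocks}
Let $\beta_t$ be the multiplier of the $t$-th position of the block at $f_0$. Let $a_t$ and $a_t'$ be the $t$-th cost terms of $\sigma$ and $\sigma'$ there.

The order $\mu'$ is optimal for $M$ in $e(f_0)+P$, and $\mu$ is optimal in $e(f_0)+P+z$. Since $|M|\le m$, statement (P2) is available and gives $\sigma[t]\preceq\sigma'[t]$ for $1\le t\le|M|$. Cancel the common jobs. We can then match each $u\in\sigma[t]\setminus\sigma'[t]$ to its own heavier job $v\in\sigma'[t]\setminus\sigma[t]$. Since $u$ precedes $v$ in $\sigma$, Theorem~\ref{thm:rule}(iii) gives $p_u<p_v$. This has two consequences.

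First, the total length of $\sigma[t]$ is at most that of $\sigma'[t]$, and strictly less for $t=1$. Since $\beta$ is strictly decreasing, summation by parts gives
\begin{equation}\label{eq:duration}
\sum_t\beta_tp_{\sigma(t)}<\sum_t\beta_tp_{\sigma'(t)}.
\end{equation}

Second, consider the part of $\sigma$ after position $t$, and replace each matched job $v$ in it by its partner $u$. The pending weight at a position is the weight of the block from that position on, plus a fixed nonnegative weight behind the block. So no length or pending weight increases. The result orders the jobs that follow position $t$ in $\sigma'$, and $\sigma'$ orders these optimally. Thus
\begin{equation}\label{eq:suffix}
\sum_{k>t}(a_k-a_k')\ge0\qquad(1\le t\le|M|).
\end{equation}
For $t=0$ the sum is zero, since the two blocks tie.

Put $\eta_t=\ln(\alpha'_{|P|+t}/\alpha_{|P|+t})$. This is non-decreasing in $t$, because $\theta'\le\theta$. The derivative in \eqref{eq:derivative} equals
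\[
\sum_t\eta_t(a_t-a_t')+(U-U')\sum_t\beta_t\bigl(p_{\sigma'(t)}-p_{\sigma(t)}\bigr).
\]
The first sum equals $\sum_{t=1}^{|M|}(\eta_{t+1}-\eta_t)\sum_{k>t}(a_k-a_k')$, which is nonnegative by \eqref{eq:suffix}. The second term is positive by \eqref{eq:duration}. This proves \eqref{eq:derivative}.

\paragraph{Following the path}
Fix any $f_0$. There are finitely many orders, and their costs are smooth in $f$. So for $f$ near $f_0$, every order optimal at $f$ is optimal at $f_0$.

For $f$ slightly larger than $f_0$, such an order must use the largest cut that is optimal at $f_0$. Otherwise replacing its block $\sigma$ by $\sigma'$ would improve it, by \eqref{eq:derivative}. In the same way, for $f$ slightly smaller than $f_0$, it must use the smallest one.

Hence the points with several optimal cuts have no accumulation point in $[0,1]$, and so are finite in number. Between them the optimal cut is constant. At each of them it passes from the smallest tied cut to the largest. Thus every optimal cut at $f=0$ is contained in every optimal cut at $f=1$.

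\subsection{Proof of (P5)}
Call $P\subseteq S$ \emph{$i$-valid} if it is a prefix of every optimal order of $S$ in $e_{i-1}$ and in $e_i$. Define
\[
\varphi_i(P)\triangleq F_{e_{i-1}}(P)+\Phi_{e_{i-1}+P}(z)-F_{e_i}(P).
\]
Let $Q_1\subseteq\dots\subseteq Q_q$ be any chain in which $Q_i$ is $i$-valid, and put $Q_0=\emptyset$ and $Q_{q+1}=S$. For $0\le i\le q$, both $Q_i$ and $Q_{i+1}$ are prefixes of an optimal order of $S$ in $e_i$. Hence
\[
F_{e_i+Q_i}(Q_{i+1}-Q_i)=F_{e_i}(Q_{i+1})-F_{e_i}(Q_i).
\]
Add these block costs and the costs of the copies. The best order of $S+z^q$ with the cuts $Q_i$ costs
\begin{equation}\label{eq:separable}
F_{e_q}(S)+\sum_{i=1}^q\varphi_i(Q_i).
\end{equation}
Likewise, for a single copy in $e_{i-1}$, the best order with an $i$-valid cut $P$ costs $F_{e_i}(S)+\varphi_i(P)$. All optimal cuts for $S+z$ in $e_{i-1}$ are $i$-valid by (P3). So they are exactly the minimizers of $\varphi_i$ among $i$-valid sets.

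Choose one such minimizer $Q_i$ for each $i$. By (P4) they form a chain. The given cuts $P_i$ also form a chain, and are $i$-valid by (P3). Their optimality and \eqref{eq:separable} give $\sum_i\varphi_i(P_i)\le\sum_i\varphi_i(Q_i)$. Hence each $P_i$ minimizes $\varphi_i$ among $i$-valid sets. This proves (P5) and completes the induction. \qed

\subsection{The Two Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:splice}]
Let $P$ be an optimal cut for $S+z$ in $e$, and let $t=|P|$. By (P3), $\pi^+[t]=\pi^-[t]=P$. The first $t$ jobs of $\pi^+$ form an optimal order of $P$ in $e$. The remaining jobs of $\pi^-$ form an optimal order of $S-P$ in $e+P+z$. So \eqref{eq:splice} is a best order with cut $P$, and is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
Choose an interior point of each maximal linear piece, and an optimal order at that point. The affine cost of this order agrees with the piece, so the chosen orders are distinct. By (P1), they form a chain under the relation ``$\pi[t]\preceq\pi'[t]$ for all $t$''.

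Label the jobs $1,\dots,k$ by increasing weight. By the tableau criterion, this relation is the Bruhat order on permutations, in which $\pi<\pi'$ implies that $\pi$ has fewer inversions than $\pi'$ \citep[Chapter~2]{bb}. Inversion counts lie between $0$ and $\binom k2$, which gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:alg}
\paragraph{Correctness}
First impose the standing assumptions, and use induction on $k$. By \eqref{eq:branches}, the orders $\pi^+$ and $\pi^-$ chosen for an interval are optimal for $S_{k-1}$ in $e_{k,r}(x)$ and $e_{k,r}(x)+\{k\}$ throughout that interval. By Theorem~\ref{thm:splice}, at each $x$ in it one of the candidates is optimal. Every candidate is a feasible order for all $x$. So the lower envelope of all candidates equals $F_{e_{k,r}(x)}(S_k)$ on $[0,\infty)$. We keep one order for each maximal piece.

\paragraph{Running time}
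By Theorem~\ref{thm:pieces}, an entry has $O(n^2)$ intervals to process. On each, one scan finds the common prefixes of $\pi^+$ and $\pi^-$ in $O(n)$ steps. Prefix sums for $\pi^+$ and suffix sums for $\pi^-$ give the slopes and intercepts of all its candidates in $O(n)$ further steps. A candidate is stored as two pointers and the index $t$.

The envelope of these $O(n^3)$ lines takes $O(n^3\log n)$ operations. Writing out its $O(n^2)$ orders takes $O(n^3)$. There are $O(n^2)$ entries, so the total is $O(n^5\log n)$.

Every slope and intercept is a sum of $O(n^2)$ products of at most three input numbers. Every breakpoint is a quotient of differences of such sums. For rational data, all numbers used therefore have polynomial length.

\paragraph{Removing the standing assumptions}
Replace the data by
\[
p_j+\varepsilon,\qquad w_j+j\varepsilon,\qquad\alpha_t+\varepsilon/t\qquad(1\le j,t\le n).
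\]
For all small $\varepsilon>0$, lengths and weights are positive and weights are distinct. The curve is strictly decreasing, and it is log-convex as a sum of log-convex sequences.

Run the algorithm, including the initial sort, with $\varepsilon$ as a formal infinitesimal. Each comparison asks for the sign of a polynomial in $\varepsilon$ of bounded degree, which is read from its lowest nonzero coefficient. This costs only a constant factor. The run agrees with the actual run for every sufficiently small $\varepsilon>0$, so the order returned at $x=0$ is optimal for all those instances. Letting $\varepsilon\to0$ shows that it is optimal for the original data. \qed

\end{document}
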